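# Spatial ARCH at the Edge of Stationarity: Tail Index, Expectile Shortfall and Freezing of Directed Polymers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the spatial weights govern the tail risk of an ARCH field on $\mathbb Z^N$ near its stationarity threshold $\rho_c$. The innovations are i.i.d. and continuous, with a small negative moment, and the weights are translation invariant. We assume $\rho_c>1$, which holds for weak spillovers and, if $N\le2$, for weights of finite variance.

For weights of finite range, the tail index of the returns decreases to $0$ as $\rho\uparrow\rho_c$, in every dimension. For weights of order $|x|^{-\beta}$, it decreases to exactly $2N/\beta$, whatever the law of the innovations. In the second case a stationary solution exists at $\rho_c$ itself, where the Lyapunov exponent is zero, so the Nelson–Bougerol–Picard criterion fails. The expectile shortfall diverges strictly before $\rho_c$ if the range is finite or $\beta>2N$, and has a finite limit at $\rho_c$ if $\beta<2N$.

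These results come from a theorem on directed polymers in very strong disorder. The moment Lyapunov exponent has no linear piece at the origin for steps of finite range. For power-law steps, this piece is exactly $[0,N/\beta]$.

**Keywords:** financial risk; spatial ARCH; strict stationarity; tail index; expectile; expected shortfall; directed polymer

**MSC:** 62M10; 62G32; 60K37; 60H25; 82B44

## 1. Introduction

Alamari, Almulhim, Kaid and Laksaci [1] proposed the mean loss beyond an expectile as a risk metric for interacting markets. To assess the effect of the interaction, they simulated curves from a spatial ARCH process with Rook, Bishop and Queen weights. Their theory takes stationarity and finite moments as hypotheses. In a spatial ARCH process, however, both are decided by the interaction. We therefore ask for which weights the metric exists, and whether it signals that the system is about to become unstable.

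For a single market with ARCH coefficient $\rho$ and innovation $Z$, the answer is classical. A stationary solution exists if and only if the Lyapunov exponent $\mathbb E\log(\rho Z^2)$ is strictly negative [2]. Bougerol and Picard [3] extended this criterion to irreducible finite-dimensional recursions. The variance has tail index $\kappa$, where $\mathbb E(\rho Z^2)^\kappa=1$ [4,5]. This index tends to zero at the threshold, so every shortfall becomes infinite before stationarity is lost. Spatial versions of the model are studied in [6] and surveyed in [7].

On an infinite lattice, multiplicative systems of this kind are tied to directed polymers [8,9]. The tail index is then determined by the growth rate $\Lambda(s)$ of the $s$-th moment of a partition function. On a tree, strong disorder produces *freezing*: $\Lambda$ is linear on an interval $[0,s_c]$ [10]. The one-step replica symmetry breaking approximation for high dimensions [11] gives a similar picture. There is no such interval in exactly solvable one-dimensional models [12,13]. We know of no earlier result that decides the question in general dimension, or for the long-range polymers of [14].

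We decide it in both settings, throughout very strong disorder. The linear piece ends exactly at the summability exponent $m$ of the weights, regardless of the law of the disorder. This gives the limiting tail index of the ARCH field. When $m>0$, the method also produces a stationary solution with Lyapunov exponent zero. The closest precedent for such a solution concerns branching recursions [15], where the underlying graph is a tree.

The main tool is a good-$\lambda$ inequality, in the sense of [16], that bounds a power sum of all point-to-point partition functions by their maximum. The idea of giving many space-time points a chance to start a large excursion appears in work of Junk and Lacoin [17,18] on the critical moment exponent in weak disorder. We use it at the quenched normalization and for moments of order below one. We combine it with a finite-size criterion in the spirit of [19,20].

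Section 2 defines the model and Section 3 states the main results. Section 4 gives examples, and Section 5 treats the shortfall. Section 6 lists open questions. All proofs are in Appendix A.

## 2. Model and Estimator

Let $w$ be a probability on $\mathbb Z^N$, $N\ge1$, and let $\alpha,\rho>0$. The return of market $\mathbf i$ at time $t\in\mathbb Z$ is

$$
R_{t,\mathbf i}=\Sigma_{t,\mathbf i}Z_{t,\mathbf i},\qquad 
\Sigma^2_{t,\mathbf i}=\alpha+\rho\sum_{\mathbf j}w(\mathbf j-\mathbf i)R^2_{t-1,\mathbf j}.\tag{1}
$$

This is the process of [1, Section 4] on the whole lattice, with innovations that are independent in space as well as in time.

Put $\xi_{n,x}=Z^2_{-n,x}$ and define

$$
W_n(x)=\sum_{0=x_0,x_1,\dots,x_n=x}\ \prod_{k=1}^n w(x_k-x_{k-1})\,\xi_{k,x_k},\qquad W_n=\sum_xW_n(x),\qquad X=\sum_{n\ge0}\rho^nW_n .
$$

The variable $W_n$ is the partition function of a directed polymer with step law $w$.

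Iterating (1) shows that every solution satisfies $\Sigma_{0,0}^2\ge\alpha X$. Conversely, if $X<\infty$ a.s., the translates of $\alpha X$ solve (1) and are strictly stationary in time and space. Thus a stationary solution exists if and only if $X<\infty$ a.s. We always work with this minimal solution and write $R=\sqrt{\alpha X}\,Z_{0,0}$.

The free energy and the moment Lyapunov exponent are

$$
\mathfrak f=\lim_n\frac1n\mathbb E\log W_n,\qquad \Lambda(s)=\lim_n\frac1n\log\mathbb EW_n^s,\quad 0\le s\le1.
$$

The Lyapunov exponent of (1) is $\gamma=\log\rho+\mathfrak f$. By Lemma A1, it is the almost sure growth rate of $\rho^nW_n$, which is a row sum of the product of $n$ coefficient matrices. Set $\rho_c=e^{-\mathfrak f}\ge1$. Then $X<\infty$ a.s. for $\rho<\rho_c$, and $X=\infty$ a.s. for $\rho>\rho_c$.

Fix $p\in[1/2,1)$. If $\mathbb E|R|<\infty$, the expectile $e_p$ and the expectile shortfall of the stationary law are given by

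$$
p\,\mathbb E(R-e_p)_+=(1-p)\,\mathbb E(e_p-R)_+,\qquad REA_p(\rho)=\mathbb E[R\mid R>e_p].
$$

This is the metric of [1] without a covariate. Given one cross-section on a rectangle $\mathcal I_{\mathbf n}$, with sample expectile $\widehat e_p$, we estimate it by

$$
\widehat{REA}_p=\frac{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}R_{0,\mathbf i}\,\mathbb 1\{R_{0,\mathbf i}>\widehat e_p\}}{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\mathbb 1\{R_{0,\mathbf i}>\widehat e_p\}}.
$$

As in [1], $\mathbf n\to\infty$ means that all sides of the rectangle grow, with bounded ratios.

## 3. Main Asymptotic Results

We write $|x|$ for the maximum norm and $C$ for a finite constant that may change from line to line. The hypotheses are as follows.

**(P1)** The $Z_{t,\mathbf i}$ are i.i.d. with an atomless law, $\mathbb EZ=0$, $\mathbb EZ^2=1$, and $\mathbb E|Z|^{-\epsilon}<\infty$ for some $\epsilon>0$.

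**(P2)** There is $m\in[0,1)$ such that $\sum_xw(x)^s=\infty$ for $0<s<m$, and such that for each $s>m$,

$$
\sum_{|x|>L}w(x)^s=O(L^{-\eta})\quad\text{for some }\eta>0 .
$$

**(P3)** $\rho_c>1$, that is, $\mathfrak f<0$.

*Comments on the hypotheses.* Gaussian and standardized Student innovations satisfy (P1). Hypothesis (P2) holds with $m=0$ for weights of finite range or exponential decay. It holds with $m=N/\beta$ if $w(x)=|x|^{-\beta+o(1)}$ and $\beta>N$.

Hypothesis (P3) is known as very strong disorder, and Section 4 gives sufficient conditions. If it fails, then $\mathbb ER^2=\alpha/(1-\rho)$ for all $\rho<\rho_c$, so the shortfall exists throughout that range.

**Theorem 1.** *Under (P1) and (P2),*

$$
\Lambda(s)=s\mathfrak f\qquad\text{for }0\le s\le m .
$$

*If (P3) also holds, then*

$$
\Lambda(s)>s\mathfrak f\qquad\text{for }m<s\le1,
$$

*and upper deviations of the free energy have initial cost $m$:*

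$$
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\left|\frac1{\varepsilon n}\log\mathbb P\big(W_n\ge e^{n(\mathfrak f+\varepsilon)}\big)+m\right|=0.\tag{2}
$$

The proof uses only that the $\xi_{n,x}$ are positive and i.i.d., with mean one and a finite negative moment. It therefore covers the usual nearest-neighbour polymer in a Gaussian or bounded environment. For that model $m=0$, so in very strong disorder $\Lambda$ has no linear piece at the origin, in any dimension.

**Theorem 2.** *Assume (P1)–(P3).*

*(i) For $1<\rho<\rho_c$, the equation $\Lambda(\kappa)+\kappa\log\rho=0$ has a unique root $\kappa=\kappa(\rho)$ in $(0,1)$. We have $\mathbb E|R|^{2\kappa}=\infty$ and*

$$
x^{-2\kappa-o(1)}\le\mathbb P(R>x)\le Cx^{-2\kappa}\qquad(x\to\infty).\tag{3}
$$

*(ii) The map $\rho\mapsto\kappa(\rho)$ is a continuous decreasing bijection from $(1,\rho_c)$ onto $(m,1)$. In particular, the tail index of the returns tends to $2m$ as $\rho\uparrow\rho_c$.*

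*(iii) If $m>0$, a stationary solution also exists at $\rho=\rho_c$, and it satisfies (3) with $\kappa=m$. In this case (1) has a stationary solution if and only if $\gamma\le0$.*

## 4. Examples of Spatial Weights

**Proposition 1.** *Assume (P1) and (P2).*

*(i) If $N\le2$ and $\sum_x|x|^2w(x)<\infty$, then (P3) holds.*

*(ii) Let $\rho_c(\varepsilon)$ be the threshold for the weights $w_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon w$. In every dimension,*

$$
\lim_{\varepsilon\downarrow0}\rho_c(\varepsilon)=
\begin{cases}\exp(-\mathbb E\log Z^2),&m=0,\\[2pt] (\mathbb E|Z|^{2m})^{-1/m},&m>0.\end{cases}
$$

*In particular, $w_\varepsilon$ satisfies (P3) for all small $\varepsilon>0$.*

For the simple random walk, part (i) is due to Comets and Vargas [19] and Lacoin [21]; see [22] for general walks. We include a short proof by our method. It covers the Rook, Bishop and Queen weights of [1]. The value $\rho=0.8$ used there lies in the finite-variance range.

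Part (ii) shows that the threshold is discontinuous in the strength of a power-law spillover. An isolated Gaussian market is stable for $\rho<3.56$, approximately. In the plane, an arbitrarily weak inverse-cube spillover lowers this to about $1.32$. The thresholds in Table 1 are computed from $\mathbb E|Z|^{2m}=2^m\Gamma(m+\frac12)/\sqrt\pi$.

**Table 1.** Weak spillovers in the plane with Gaussian innovations.

| Weights $w$ | $\lim_{\varepsilon\downarrow0}\rho_c(\varepsilon)$ | Tail index as $\rho\uparrow\rho_c$ | Expectile shortfall |
|---|---|---|---|
| Rook, Bishop, Queen | 3.56 | $0$ | diverges before $\rho_c$ |
| Power law, $\beta=6$ | 1.94 | $2/3$ | diverges before $\rho_c$ |
| Power law, $\beta=3$ | 1.32 | $4/3$ | finite at $\rho_c$ |
| Power law, $\beta=2.5$ | 1.17 | $8/5$ | finite at $\rho_c$ |

## 5. Application to the Expectile Shortfall

**Theorem 3.** *Assume (P1)–(P3) and fix $p\in[1/2,1)$.*

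*(i) If $m<1/2$, then $\rho_1=e^{-2\Lambda(1/2)}$ lies in $(1,\rho_c)$. The shortfall is finite for $\rho<\rho_1$ and tends to infinity as $\rho\uparrow\rho_1$. For $\rho_1\le\rho<\rho_c$, the field is stationary but $\mathbb ER_+=\infty$.*

*(ii) If $m\ge1/2$, the shortfall is finite for every $\rho<\rho_c$. If $m>1/2$, then moreover*

$$
\lim_{\rho\uparrow\rho_c}REA_p(\rho)=REA_p(\rho_c)<\infty .
$$

*(iii) Whenever $\mathbb E|R|<\infty$, we have $\widehat{REA}_p\to REA_p(\rho)$ a.s. as $\mathbf n\to\infty$.*

Under (P3), contiguity weights thus make the shortfall diverge while the system is still stable. Inverse-distance weights with $N<\beta<2N$ give no such warning. The shortfall is finite and consistently estimable at $\rho_c$, although any increase of $\rho$ destroys stationarity.

## 6. Conclusions and Prospects

Under (P1)–(P3), the summability exponent of the weights determines the tail index at the edge of stationarity. The law of the innovations affects where the edge lies, but not this index.

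Three endpoint questions are not settled here:

- whether a stationary solution exists at $\rho_c$ when $m=0$;
- whether one exists at $\rho_c$ when $\rho_c=1$;
- whether the shortfall is finite at $\rho_c$ when $m=1/2$.

It would also be useful to find the rate at which $\kappa(\rho)$ approaches $m$, to identify the correction factor in (3) at $\rho_c$, and to allow spatially correlated innovations.

## Appendix A

We first derive the results from Lemmas A1–A4, and then prove the lemmas. Hypotheses (P1) and (P2) are in force throughout.

Let $\mathcal F_n=\sigma(\xi_{k,x}:1\le k\le n,\ x\in\mathbb Z^N)$. For a given $\rho$, put

$$
Q_n(x)=\rho^nW_n(x),\qquad Q_n^*=\max_xQ_n(x),\qquad M=\sup_{n\ge0}Q_n^*,
$$

$$
S_u=\Big(\sum_{n\ge0}\sum_xQ_n(x)^u\Big)^{1/u},\qquad \lambda(s)=\Lambda(s)+s\log\rho .
$$

Thus $M\le S_1=X$. A superscript $L$ restricts a partition function to paths whose steps all have length at most $L$.

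If $\sigma$ is a stopping time and $x$ is an $\mathcal F_\sigma$-measurable site, then on $\{\sigma<\infty\}$,

$$
Q_{\sigma+k}(x+z)\ge Q_\sigma(x)\,Q'_k(z),
$$

where $Q'$ is a copy of $Q$ independent of $\mathcal F_\sigma$. The same holds for $Q^L$. We call this *restarting*.

The central quantity is

$$
\theta(\rho)=\sup\{s\ge0:\ \mathbb E(Q_n^*)^s\le1\text{ for all }n\}\in[0,\infty].
$$

By Jensen's inequality and Fatou's lemma, a finite $s\ge0$ belongs to this set exactly when $s\le\theta(\rho)$.

**Proof of Theorem 1.**

*Step 1: the linear piece.* Let $m>0$ and $\rho<\rho_c$, so that $M\le X<\infty$ a.s. Suppose that $\theta(\rho)<u<m$. By Lemma A3(a), $S_u<\infty$ a.s. On the other hand,

$$
S_u^u\ge\rho^u\sum_xw(x)^u\xi_{1,x}^u=\infty\quad\text{a.s.}
$$

Indeed, the terms are independent, and

$$
\sum_x\mathbb E\min\{1,w(x)^u\xi^u\}\ge\mathbb E\min\{1,\xi^u\}\sum_xw(x)^u=\infty .
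$$

Hence $\theta(\rho)\ge m$. Lemma A2(a) gives $\Lambda(s)\le-s\log\rho$ for $s\le m$. Letting $\rho\uparrow\rho_c$ and using Lemma A1(a), we get $\Lambda(s)=s\mathfrak f$ on $[0,m]$. In particular $\theta(\rho_c)\ge m$. Both conclusions are trivial if $m=0$.

*Step 2: a gap.* We claim, without using (P3), that

$$
\theta(\rho_c)\notin(m,1].\tag{A1}
$$

Take $\rho=\rho_c$, so that $\lambda\ge0$ on $[0,1]$, and suppose that $m<\theta\le1$. Fix $s_0\in(m,\theta)$ and let $\delta$ be given by Lemma A4. Choose

$$
s_0\le s<\theta<u\le(1+\delta)s .
$$

Lemma A2(b) gives $\mathbb EM^s<\infty$, and Lemma A3(b) then gives $\mathbb ES_u^s<\infty$. By Lemma A4, $\lambda(s)<0$, a contradiction.

*Step 3: strict inequality.* Under (P3), $\lambda(1)=\log\rho_c>0$ at $\rho=\rho_c$. So $\theta(\rho_c)<1$ by Lemma A2(a), and Steps 1 and 2 give

$$
\theta(\rho_c)=m.\tag{A2}
$$

By Lemma A2(a) again, $\Lambda(s)>s\mathfrak f$ for $m<s\le1$.

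*Step 4: proof of (2).* Keep $\rho=\rho_c$. Since $\mathbb E(\rho_c^nW_n)^m\le1$, the probability in (2) is at most $e^{-m\varepsilon n}$.

For the lower bound, fix $r>m$ and take $\ell,L,b$ from Lemma A2(c). Let $\varepsilon<\varepsilon'<(\log b)/(2\ell)$ and $j=\lceil\varepsilon'n/\log b\rceil$. With probability at least $b^{-jr}$, we have $Q^*_{j\ell}\ge e^{\varepsilon'n}$. Restart at a maximizing site. By Lemma A1(a), the remaining $n-j\ell$ steps contribute a factor of at least $e^{-(\varepsilon'-\varepsilon)n}$, with probability tending to one.

The probability in (2) is therefore at least $e^{-r\varepsilon'n-O(1)}$. Let $\varepsilon'\downarrow\varepsilon$, then $\varepsilon\downarrow0$, and finally $r\downarrow m$. □

**Proof of Theorem 2.** By Lemma A1(a), $\Lambda(s)/s$ is continuous and nondecreasing on $(0,1]$, vanishes at $1$, and tends to $\mathfrak f$ at $0$. By Theorem 1, it equals $\mathfrak f$ exactly on $(0,m]$.

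If it took the same value at two points $m<s_1<s_2\le1$, convexity would make $\Lambda$ linear on $[0,s_2]$. The slope would be $\mathfrak f$, contrary to Theorem 1. So $\Lambda(s)/s$ is an increasing homeomorphism from $(m,1)$ onto $(\mathfrak f,0)$. This proves (ii) and the uniqueness of the root.

By Lemma A2(a), $\theta(\rho)=\kappa(\rho)$ for $1<\rho<\rho_c$. Together with (A2), this shows that $0<\theta<1$ in the settings of both (i) and (iii). Apply Lemma A3(c) with $u=1$, and use Lemma A2(c) with $X\ge M$:

$$
v^{-\theta-o(1)}\le\mathbb P(X>v)\le Cv^{-\theta}.
$$

In particular $X<\infty$ a.s., including at $\rho_c$ when $m>0$. Since $Z_{0,0}$ is independent of $X$, has finite variance and is positive with positive probability, (3) follows.

Finally, let $1<\rho<\rho_c$ and suppose that $\mathbb EX^\kappa<\infty$. By Lemma A3(b), $\mathbb ES_u^\kappa<\infty$ for every $u>\kappa$. Since $\kappa>m$, Lemma A4 gives $\lambda(\kappa)<0$, which is false. Hence $\mathbb E|R|^{2\kappa}=\infty$. □

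**Proof of Proposition 1.** (i) Suppose that $\rho_c=1$, and take $\rho=1$. Since $\lambda(1)=0$, Lemma A2(a) and (A1) give $\theta>1$.

Next we show that $\theta<2$. The difference of two independent $w$-walks is recurrent, so its first return time $T$ is a.s. finite. As $\mathbb E\xi^2\in(1,\infty]$, there is $z<1$ with $\mathbb E\xi^2\,\mathbb Ez^T>1$. Decomposing at the meeting times gives

$$
\sum_{n\ge0}z^n\,\mathbb E\sum_xW_n(x)^2=\sum_{j\ge0}\big(\mathbb E\xi^2\,\mathbb Ez^T\big)^j=\infty .
$$

Hence $\mathbb E\sum_xW^L_k(x)^2>1$ for some $k$ and $L$. This quantity is supermultiplicative in $k$, and its sum has at most $(2kL+1)^N$ nonzero terms. So $\mathbb E(Q_n^*)^2$ is unbounded, and $\theta<2$.

Choose $u\in(\theta,2)$. Lemmas A2(b) and A3(b) give $\mathbb ES_u<\infty$. Let $\mu$ be the mean of $w$ and set

$$
B=\{(k,x):1\le k\le n,\ |x-k\mu|\le A\sqrt n\}.
$$

Then $|B|\le Cn^2$. For large fixed $A$, the inequalities of Chebyshev and Hölder give

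$$
n/2\le\mathbb E\sum_{(k,x)\in B}W_k(x)\le|B|^{1-1/u}\,\mathbb ES_u=o(n),
$$

a contradiction.

(ii) The weights $w_\varepsilon$ have the same exponent $m$ as $w$. For $m<s\le1$, Lemma A1 gives

$$
\mathfrak f_\varepsilon\le\frac1s\log\Big(\mathbb E\xi^s\sum_xw_\varepsilon(x)^s\Big)\longrightarrow\frac1s\log\mathbb E\xi^s\qquad(\varepsilon\downarrow0).
$$

Letting $s\downarrow m$ gives the required upper bound on $\limsup\mathfrak f_\varepsilon$.

If $m=0$, the matching lower bound is $\mathfrak f_\varepsilon\ge\mathbb E\log\xi$. If $m>0$, keep only the constant path and use Theorem 1:

$$
\mathfrak f_\varepsilon=\frac{\Lambda_\varepsilon(m)}m\ge\log(1-\varepsilon)+\frac1m\log\mathbb E\xi^m .
$$

Both limits of $\rho_c(\varepsilon)$ exceed $1$, by the strict form of Jensen's inequality. □

**Proof of Theorem 3.** The variable $X$ increases with $\rho$. All claims about the finiteness of $\mathbb E|R|$ and $\mathbb ER_+$ therefore follow from Theorem 2, with $\kappa(\rho_1)=1/2$ in case (i). In that case, monotone convergence gives $\mathbb ER_+\to\infty$ as $\rho\uparrow\rho_1$. Since $e_p\ge\mathbb ER=0$,

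$$
REA_p(\rho)\ge\mathbb E[R\mid R>0]\ge\mathbb ER_+\to\infty .
$$

For the remaining claims, suppose that a sequence of laws converges weakly to an atomless integrable law, with convergence of first absolute moments. The expectiles then converge, as roots of pointwise convergent, strictly decreasing functions. The limit has no atom at its expectile and positive mass above it, so the shortfalls converge too.

The law of $R$ is atomless. If $m>1/2$, the returns converge in $L^1$ as $\rho\uparrow\rho_c$, by dominated convergence. This proves (ii).

The field $(R_{0,\mathbf i})$ is a shift-equivariant function of an i.i.d. field, and hence is ergodic. By the pointwise ergodic theorem for rectangles with bounded side ratios, its empirical laws converge a.s. in the sense above. This proves (iii). □

**Lemma A1.** *(a) The limits $\mathfrak f\in[\mathbb E\log\xi,0]$ and $\Lambda(s)$ exist, and $n^{-1}\log W_n\to\mathfrak f$ a.s. The function $\Lambda$ is convex and continuous on $[0,1]$, and*

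$$
\mathbb EW_n^s\le e^{n\Lambda(s)},\qquad s\mathfrak f\le\Lambda(s)\le s\mathfrak f+Cs^2 .
$$

*(b) For $m<s\le1$, the numbers $a_n=\mathbb E\sum_xQ_n(x)^s$ are finite and satisfy $a_n\ge e^{n\lambda(s)}$.*

**Proof of Lemma A1.** These facts are standard [9,23]. We recall the arguments because $w$ may have infinite range.

(a) Given $\mathcal F_n$, the ratio $W_{n+k}/W_n$ is a convex combination of copies of $W_k$. By concavity, $\mathbb E\log W_n$ and $\log\mathbb EW_n^s$ are superadditive. The limits therefore exist and are suprema. Jensen's inequality gives $\mathbb E\log\xi\le\mathfrak f\le0$ and $s\mathfrak f\le\Lambda(s)\le0$. As a supremum of continuous convex functions, $\Lambda$ is convex and lower semicontinuous, hence continuous on $[0,1]$.

Let $W_n^{(k)}$ be $W_n$ with all $\xi_{k,x}$ replaced by $1$, and put $V_k=\log(W_n/W_n^{(k)})$. Given the other time layers, $e^{V_k}$ is a convex combination of the $\xi_{k,x}$. For small $c>0$, it follows that

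$$
\mathbb E[e^{c|V_k|}\mid\mathcal F_{k-1}]\le1+\mathbb E\xi^{-c}.
$$

The martingale differences of $\log W_n$ are $\mathbb E[V_k|\mathcal F_k]-\mathbb E[V_k|\mathcal F_{k-1}]$. They therefore have uniformly bounded conditional exponential moments, and

$$
\mathbb E\exp\{s(\log W_n-\mathbb E\log W_n)\}\le e^{Cs^2n}\quad\text{for small }|s| .
$$

This gives the almost sure convergence and, after enlarging $C$, the upper bound on $\Lambda$.

(b) We have $a_1=\rho^s\,\mathbb E\xi^s\sum_x w(x)^s<\infty$. Subadditivity of $y\mapsto y^s$ gives $a_{n+k}\le a_na_k$. Hence $a_n^j\ge a_{jn}\ge\mathbb E(\rho^{jn}W_{jn})^s$. Take $j$-th roots and let $j\to\infty$. □

**Lemma A2.** *Write $\theta=\theta(\rho)$.*

*(a) For $0<s\le1$, we have $s\le\theta$ if and only if $\lambda(s)\le0$.*

*(b) If $s\le\theta$ is finite and positive, then $\mathbb P(M\ge v)\le v^{-s}$ for all $v>0$.*

*(c) If $r>\theta$, there are integers $\ell,L\ge1$ and a number $b>1$ such that*

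$$
\mathbb P\Big(\max_xQ^L_{j\ell}(x)\ge b^j\Big)\ge b^{-jr}\qquad\text{for all }j\ge1 .
$$

**Proof of Lemma A2.** (a) If $\lambda(s)\le0$, then $\mathbb E(Q_n^*)^s\le e^{n\lambda(s)}\le1$.

If $\lambda(s)>0$, monotone convergence gives $\mathbb E(\sum_xQ_k^L(x))^s>1$ for some $k$ and $L$. This quantity is supermultiplicative in $k$, as in Lemma A1. Since $\sum_xQ_n^L(x)\le(2nL+1)^NQ_n^*$, the sequence $\mathbb E(Q_n^*)^s$ is unbounded.

(b) Fix $v>1$ and $k$, and put $\pi=\mathbb P(\max_{n\le k}Q_n^*>v)$. Restart repeatedly at the first passage time, at a maximizing site. Together with Markov's inequality, this gives

$$
\pi^j\le\mathbb P\Big(\max_{n\le jk}Q_n^*>v^j\Big)\le(jk+1)v^{-js}.
$$

Letting $j\to\infty$ yields $\pi\le v^{-s}$. Letting $k\to\infty$ yields $\mathbb P(M>v)\le v^{-s}$. The claim follows by continuity of the bound, and is trivial for $v\le1$.

(c) Choose $s\in(\theta,r)$ and $k$ with $\mathbb E(Q_k^*)^s>1$. By restarting, $\mathbb E(Q^*_{jk})^s\to\infty$. So for some $\ell$ and $L$, the variable $Y=\max_xQ_\ell^L(x)$ satisfies $\mathbb EY^s>r/(r-s)$.

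This would be impossible if $\mathbb P(Y\ge b)<b^{-r}$ for all $b>1$. The claim therefore holds for $j=1$ and some $b>1$. Restarting gives it for all $j$. □

The next lemma is the key estimate.

**Lemma A3.** *Let $u>\theta=\theta(\rho)$. There is $D<\infty$ such that, for all $v>0$ and $y\ge1$,*

$$
\mathbb P\big(S_u^u>Dy\,v^u,\ M<v\big)\le e^{-y}\,\mathbb P(S_u>v).\tag{A3}
$$

*Consequently:*

*(a) $S_u<\infty$ a.s. on $\{M<\infty\}$;*

*(b) for $s>0$, $\mathbb EM^s<\infty$ implies $\mathbb ES_u^s<\infty$;*

*(c) if $\theta>0$, then $\mathbb P(S_u>v)\le Cv^{-\theta}$.*

**Proof of Lemma A3.** Choose $r\in(\theta,u)$ and take $\ell,L,b$ from Lemma A2(c). Define the stopping time

$$
\tau=\inf\Big\{n:\ \sum_{k\le n}\sum_xQ_k(x)^u>v^u\Big\},
$$

so that $\{\tau<\infty\}=\{S_u>v\}$.

*Trials.* Say that $(n,x)$ has level $j\ge1$ if

$$
n\ge\tau\quad\text{and}\quad vb^{-j}\le Q_n(x)<vb^{1-j}.
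$$

At such a point, restart and run for $j\ell$ steps of length at most $L$. Call this trial a success if the restarted partition function is at least $b^j$ at some endpoint.

A success has probability $p_j\ge b^{-jr}$ and forces $M\ge v$. The trial uses only the $\xi_{k,z}$ with $n<k\le n+j\ell$ and $|z-x|\le j\ell L$.

*Independence.* Fix $j$. Partition space-time according to the residue of $n$ modulo $j\ell$ and the residues of the coordinates of $x$ modulo $2j\ell L+1$. There are

$$
K_j=j\ell\,(2j\ell L+1)^N
$$

classes. Fix one class, with times $n_0<n_1<\cdots$. Let $H_i$ be the number of its points of level $j$ at time $n_i$, and put $H=\sum_iH_i$.

Each $H_i$ is finite and $\mathcal F_{n_i}$-measurable. Given $\mathcal F_{n_i}$, the $H_i$ trials use disjoint sets of fresh variables, so they all fail with probability $(1-p_j)^{H_i}$. Their outcomes are $\mathcal F_{n_{i+1}}$-measurable. Therefore

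$$
U_i=\exp\{p_j(H_0+\dots+H_{i-1})\}\ \mathbb 1\{\text{all these trials at times }n_0,\dots,n_{i-1}\text{ fail}\}
$$

is a nonnegative supermartingale for $(\mathcal F_{n_i})$.

It equals $1$ at the first index $i$ with $n_i\ge\tau$. Optional stopping and Fatou's lemma give $\mathbb E[U_\infty;\tau<\infty]\le\mathbb P(\tau<\infty)$. On $\{M<v\}$ every trial fails, so $U_\infty=e^{p_jH}$ there. Hence, for $h>0$,

$$
\mathbb P(H\ge h,\ M<v)\le e^{-p_jh}\,\mathbb P(S_u>v).\tag{A4}
$$

*Summation.* Apply (A4) with $h_j=b^{jr}(y+j+\log K_j)$ to every class of every level. The union of the exceptional events has probability at most

$$
\sum_{j\ge1}K_j\,e^{-y-j-\log K_j}\ \mathbb P(S_u>v)\le e^{-y}\,\mathbb P(S_u>v).
$$

On $\{M<v\}$, every point with $n\ge\tau$ and $Q_n(x)>0$ has a level. The times before $\tau$ contribute at most $v^u$ to $S_u^u$. So on $\{M<v\}$, outside the exceptional events,

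$$
S_u^u\le v^u+\sum_{j\ge1}K_jh_j(vb^{1-j})^u\le y\,v^u\Big[1+b^u\sum_{j\ge1}K_j(1+j+\log K_j)\,b^{-j(u-r)}\Big].
$$

The bracket is finite because $K_j$ is polynomial in $j$ and $u>r$. Taking it as $D$ proves (A3).

*Consequences.* Letting $y\to\infty$ and then $v\to\infty$ proves (a).

Given $s>0$, choose $y$ so large that $K=(Dy)^{1/u}$ satisfies $e^{-y}\le K^{-s}/2$. Then

$$
\mathbb P(S_u>Kv)\le\mathbb P(M\ge v)+\tfrac12K^{-s}\,\mathbb P(S_u>v).\tag{A5}
$$

Integrating against $sv^{s-1}dv$ on $(0,T)$ gives $\mathbb E(S_u\wedge T)^s\le2K^s\mathbb EM^s$. This proves (b).

For (c), take $s=\theta$ and put $g_j=K^{j\theta}\mathbb P(S_u>K^j)$. By (A5) and Lemma A2(b), $g_{j+1}\le K^\theta+g_j/2$. So $(g_j)$ is bounded, and (c) follows by monotonicity. □

**Lemma A4.** *For each $s_0\in(m,1]$ there is $\delta>0$, depending only on $s_0$, $w$ and $N$, with the following property. If $s_0\le s\le1$, $s<u\le(1+\delta)s$ and $\mathbb ES_u^s<\infty$, then $\lambda(s)<0$.*

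**Proof of Lemma A4.** Take $\eta$ from (P2) at $s_0$, and set $A=1+N+N/\eta$ and $\delta=1/(2A)$. For a large integer $T$, put $L=\lceil T^{1/\eta}\rceil$ and

$$
d_k=\mathbb E\sum_xQ_k^L(x)^s,\qquad \epsilon_L=\rho^s\,\mathbb E\xi^s\sum_{|x|>L}w(x)^s .
$$

Since $w\le1$ and $s\ge s_0$, we have $\epsilon_L\le C/T$.

Up to time $T$, the field $Q^L$ is supported on at most $(T+1)(2TL+1)^N\le CT^A$ points. As $Q^L\le Q$ and $1-s/u\le\delta$, Hölder's inequality gives

$$
\sum_{k=0}^Td_k\le(CT^A)^{1-s/u}\,\mathbb ES_u^s\le CT^{1/2}.
$$

So some $n\in\{1,\dots,T\}$ has $d_n\le CT^{-1/2}$. Fix $T$ so large that

$$
\varphi:=d_n+\epsilon_L\sum_{k<n}d_k<1 .
$$

For $t\ge n$, classify the paths of length $t$ by their first step longer than $L$ among the first $n$ steps, if there is one. Subadditivity of $y\mapsto y^s$ and independence of the time layers give, with $a_t$ as in Lemma A1(b),

$$
a_t\le d_na_{t-n}+\epsilon_L\sum_{k<n}d_ka_{t-k-1}\le\varphi\max_{t-n\le j<t}a_j .
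$$

The $a_j$ are finite, so $a_t\to0$. Since $a_t\ge e^{t\lambda(s)}$, we conclude that $\lambda(s)<0$. □
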